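# On a Squared-Dimension Barrier for Bayesian Changepoint Regression with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Datta (2021) proved Bayes factor consistency for a spike-and-slab changepoint regression, and suggested that their theory survives when a lagged response enters a well-conditioned design. We ask how far such results can be pushed when one covariate reacts to past responses through an unknown rule that keeps the design well conditioned. Our model has Gaussian noise, $p\ge n$ conditionally Gaussian covariates, and at most $q$ active covariates, whose nonzero coefficients are bounded away from zero and infinity. There is one change, of size of order $\kappa\le1$, in the middle half of the sample. We assume $\log p\le q=o(\sqrt n)$ and $n\kappa^2/q\to\infty$.

The spike-and-slab posterior, conditioned on one change in the middle half, has worst-case localization error of exact order $\kappa^{-2}+q^2/(n\kappa^4)$. When $n\kappa^2\ge q^{3/2}$, no prior on the parameters of the Gaussian changepoint regression has a better rate. Some such prior attains the oracle rate $\kappa^{-2}$ if and only if $n\kappa^2\gtrsim q^2$. In contrast, an estimator that uses the time order within segments attains $\kappa^{-2}$ throughout. At $n\kappa^2=q^{3/2}$, every such prior therefore loses a factor of order at least $\sqrt q$.

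## 1 Introduction

In economic and social time series, a covariate often responds to earlier outcomes. Interest rates react to house prices, and policing reacts to crime. Such feedback does not alter the likelihood of the regression parameters, so a Bayesian changepoint analysis proceeds exactly as it would for a fixed design. We study what feedback does to the accuracy of the resulting posterior.

Bayesian changepoint models include the hierarchical models of Carlin et al. (1992) and the product partition models of Barry and Hartigan (1992). For high-dimensional regression, Lee et al. (2016) used a lasso penalty and Datta et al. (2019) used variable selection priors.

Guha and Datta (2021) gave a consistency theory for a spike-and-slab hierarchy with at most $q$ active covariates. For a fixed design and fixed jumps, they show that the Bayes factor rejects a change point misplaced by much more than $(q\log n)^2$ observations. They also prove variable selection consistency, with $q$ allowed to grow as a power of $n$. In their Example 3 they add an autoregressive term, and state that the theory persists provided their eigenvalue condition (A6) holds. Two questions arise: whether a square of $q$ is ever needed, and whether good conditioning makes feedback harmless.

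### 1.1 Recent theoretical results

Let $\kappa$ be the size of the change. Even with known coefficients, the change point cannot be located more accurately than order $\kappa^{-2}$, which we call the oracle rate. For independent observations, Rinaldo et al. (2021) obtained the error $q\log(n\vee p)/\kappa^2$, and Cho and Li (2025) obtained rates that are optimal up to logarithms. For stationary, weakly dependent data, Xu et al. (2024) reached the oracle rate under a condition requiring $n\kappa^2$ to exceed $q^2$. They conjectured that their condition is necessary for tightness of their estimator.

A separate literature treats feedback without change points. Mikusheva and Sølvsten (2023) found least squares biases of order $q/n$ under linear feedback. Lattimore (2023) and Khamaru et al. (2021) showed that unrestricted adaptivity can inflate the standardized squared error for one coefficient by a factor of the dimension. Lin et al. (2023) showed that this inflation disappears, up to logarithms, when the only adaptive covariate is independent of the current values of the others. Deshpande et al. (2018) corrected least squares by weights computed sequentially.

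These results do not give a lower bound for a change point. Nor can a bound valid for all estimators explain the phenomenon below, since the oracle rate is attainable in our class.

### 1.2 Our contributions and outline

Under Assumptions (C1)–(C4) of Section 3, which describe a Gaussian model with one change and one feedback covariate, we prove the following.

(i) Every prior on the regression parameters has worst-case localization error at least of order $\kappa^{-2}[1+\min\{q^2/(n\kappa^2),\sqrt q\}]$. This is our main result.

(ii) The spike-and-slab posterior has worst-case error of exact order $\kappa^{-2}\{1+q^2/(n\kappa^2)\}$. Hence $n\kappa^2\asymp q^2$ is the threshold for oracle localization by a posterior.

(iii) A sequential estimator attains the oracle rate as soon as $n\kappa^2/q\to\infty$.

(iv) The spike-and-slab posterior selects variables consistently over our class only while $q$ is at most of the order of the prior log odds against inclusion. For the prior of Guha and Datta, this is a power of $\log n$.

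The idea of letting one covariate track the estimation error of many nuisance coefficients comes from Lattimore (2023) and Khamaru et al. (2021). We construct a well-conditioned version that hides a coefficient from the sufficient statistics, and then use it to move a change point. The contrast between (i) and (iii) is in the spirit of Robins and Ritov (1997).

Section 2 gives the model, Section 3 the results and Section 4 an explicit example. Proofs are in the Appendix.

## 2 Mathematical/Asymptotic Framework

Let $(w_i,\xi_i,e_i)$, $i=1,\dots,n$, be independent standard normal vectors in $\mathbb R^{p-1}\times\mathbb R\times\mathbb R$. We observe $x_i=(w_i',z_i)'$ and $y_i$, where

$$
z_i=\gamma_i'w_i+s_i\xi_i,\qquad
y_i=\begin{cases}x_i'\beta_1^*+e_i,& i\le\tau^*,\\ x_i'\beta_2^*+e_i,& i>\tau^*.\end{cases}\tag{2.1}
$$

The *feedback rule* specifies $(\gamma_i,s_i)$ as a function of $(x_j,y_j)_{j<i}$. It is unknown to the statistician. Each $e_i$ is independent of $x_i$ and of the past, so the Gaussian regression likelihood is correctly specified.

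Write $\delta=\beta_2^*-\beta_1^*$. Let $S^*$ be the union of the supports of $\beta_1^*$ and $\beta_2^*$, and let $T$ be the set of integers in $[n/4,3n/4]$.

### 2.1 Changing linear model with variable selection

**Spike-and-slab prior.** We take the hierarchy of Guha and Datta with unit variances, conditioned on one change in $T$ and on at most $q$ covariates:

$$
\begin{aligned}
&y_i\sim N(x_i'b_1,1)\ \ (i\le\tau),\qquad y_i\sim N(x_i'b_2,1)\ \ (i>\tau),\\
&b_{j,k}\overset{\rm iid}{\sim}N(0,1)\ \ (k\in S),\qquad b_{j,k}=0\ \ (k\notin S),\\
&\pi(S)\propto e^{-\lambda|S|}\mathbf 1\{|S|\le q\},\qquad \tau\sim{\rm Uniform}(T).
\end{aligned}\tag{2.2}
$$

Its posterior is denoted by $\Pi_0$.

**General priors.** For an index set $I$, let $G_I$ be the Gram matrix of the array with rows $(x_i',y_i)$, $i\in I$. We call a data-dependent distribution $\Pi$ on segmentations *likelihood-based* if

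$$
\Pi(\text{exactly one change, at }\tau)=Z\,f_\tau\big(G_{[1,\tau]},G_{(\tau,n]}\big)\tag{2.3}
$$

for finite nonnegative functions $f_\tau$ and a statistic $Z$ that does not depend on $\tau$.

The Gaussian likelihood of a segment depends on the data only through its Gram matrix. Thus (2.3) holds for every prior on the number and locations of changes, the coefficients and the segment variances. The prior may depend on $n,p,q,\kappa$. The definition also covers $g$-priors and the plug-in variance of Guha and Datta.

## 3 Theoretical Properties

All quantities may depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm. We assume:

- **(C1)** $\|\gamma_i\|\le2$ and $1/2\le s_i\le2$.
- **(C2)** $|S^*|\le q$, and every nonzero coefficient has absolute value in $[1/2,2]$. Also $\kappa\le\|\delta\|\le2\kappa$ and $\tau^*\in T$.
- **(C3)** $n\le p$, $\log p\le q$, $q^2=o(n)$, $\kappa\le1$ and $n\kappa^2/q\to\infty$.
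- **(C4)** $\lambda/\log p\to\infty$ and $\lambda=o(n)$.

Let $\mathcal P_n$ be the class of laws (2.1) satisfying (C1) and (C2). Condition (C2) is a version of (A2) of Guha and Datta. When $p$ is polynomial in $n$, (C4) includes their choice (B1), namely $\lambda\asymp(\log n)^{1+\alpha_1}$ with $\alpha_1>0$.

By Lemma 1 below, (C1) gives the eigenvalue bounds of their (A6) on time intervals, with probability tending to one. They hold for the true model on all intervals longer than $Cq$, and for all models of size at most $q$ on all intervals longer than $Cq\log p$.

Put

$$
A=\frac{q}{\kappa\sqrt n},\qquad \mu=\min\{A^2,\sqrt q\},\qquad r_n=\frac{1+A^2}{\kappa^2},\qquad \underline r_n=\frac{1+\mu}{\kappa^2}.
$$

We begin with the upper bound.

**Theorem 1.** *Under (C1)–(C4), for every $M_n\to\infty$,*
$$\sup_{P\in\mathcal P_n}E_P\,\Pi_0(|\tau-\tau^*|>M_nr_n)\to0 .$$

For a fixed jump, $r_n$ is bounded, so in this model the factor $(q\log n)^2$ can be removed altogether. For small jumps a square of $q$ reappears. The next result shows that no choice of prior removes it from the condition for the oracle rate.

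**Theorem 2.** *Assume (C1)–(C3). There is an absolute constant $c_1>0$ such that, for all large $n$ and every likelihood-based $\Pi$,*
$$
\sup_{P\in\mathcal P_n}E_P\big[1-\Pi(\text{exactly one change, and }|\tau-\tau^*|<c_1\underline r_n)\big]\ge\frac14 .
$$
*Likewise, if $\hat\tau$ is the smallest maximizer of any score $f_\tau(G_{[1,\tau]},G_{(\tau,n]})$, then $\sup_{P\in\mathcal P_n}P(|\hat\tau-\tau^*|\ge c_1\underline r_n)\ge1/4$.*

The second statement covers penalized least squares with fixed tuning parameters, and maximizers of CUSUM statistics of $x_iy_i$.

We have $\underline r_n=r_n$ when $n\kappa^2\ge q^{3/2}$. Since $q\to\infty$, $\mu$ is bounded exactly when $A$ is. This gives the following corollary.

**Corollary 3.** *Under (C1)–(C3), some likelihood-based posterior concentrates at rate $\kappa^{-2}$ uniformly over $\mathcal P_n$ if and only if $q^2=O(n\kappa^2)$. If $n\kappa^2\ge q^{3/2}$, the best rate among likelihood-based posteriors is $r_n$.*

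Next we show that the data contain enough information for the oracle rate. On each of the blocks $J_1=\{i\le n/4\}$ and $J_2=\{i>3n/4\}$, proceed as follows.

1. Compute least squares subject to at most $q$ nonzero coefficients. Let $\bar w_i$ consist of the coordinates of $w_i$ whose estimates exceed $1/4$ in absolute value.
2. Moving forward through the block, with sums restricted to it, set
$$\tilde z_i=z_i-\frac1{8q}\,\bar w_i'\sum_{j<i}\tilde z_j\bar w_j .$$
3. Regress $y_i$ on $(\bar w_i,z_i)$ with instruments $(\bar w_i,\tilde z_i)$, and set the other coefficients to zero.

Call the results $\hat\beta_1,\hat\beta_2$. Let $\hat\tau\in T$ minimize the residual sum of squares with these coefficients held fixed. Step 2 is the filter of Widrow and Hoff (1960), used here for sequential decorrelation in the manner of Deshpande et al. (2018).

**Theorem 4.** *Under (C1)–(C3), $\kappa^2|\hat\tau-\tau^*|=O_P(1)$ uniformly over $\mathcal P_n$.*

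Finally, we return to the spike-and-slab posterior. Together with Theorem 2, part (i) below shows that Theorem 1 is sharp over the whole range (C3).

**Theorem 5.** *Assume (C1)–(C4).*

*(i) If $A\to\infty$ and $\epsilon_n\to0$, there are laws in $\mathcal P_n$ under which $\Pi_0(|\tau-\tau^*|\le\epsilon_nr_n)\to0$ in probability.*

*(ii) There is an absolute $c_0>0$ such that, if $q\le c_0\lambda$, then $\Pi_0(S=S^*)\to1$ in probability, uniformly over $\mathcal P_n$. If $q\ge40\lambda$, there are laws in $\mathcal P_n$ under which $\Pi_0(S=S^*)\to0$ in probability.*

The failure in (ii) occurs even for a fixed jump.

**Remark 6.** The supremum in Theorem 2 is over coefficients and feedback rules jointly, and the rules in its proof vary with the coefficients. If the rule is given a prior independent of the regression parameters, its likelihood factor cancels and (2.3) still holds. A prior that links the rule to the coefficients is not covered.

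**Remark 7.** Our rules are nonstationary and have long memory. We make no claim about the AR(1) example of Guha and Datta, or about the conjecture of Xu et al. in their stationary setting. For $q\ll n\kappa^2\ll q^{3/2}$, we determine the best rate over all priors only to lie between $\underline r_n$ and $r_n$.

## 4 Example: a case with a feedback covariate

The following design is used for Theorem 5. Let $h=\lfloor n/4\rfloor$, $\tau^*=n-2h$ and $I=(\tau^*-m,\tau^*]$, where $1\le m=o(n)$. Let $\bar w_i$ be the first $q-1$ coordinates of $w_i$, and put

$$
V_0=\sum_{i\in I}e_i\bar w_i,\qquad V_1=\sum_{i=\tau^*+1}^{n-h}e_i\bar w_i,\qquad \gamma=-\frac{V_0}{\|V_0\|}-\frac{V_1}{\|V_1\|}.
$$

Take

$$
z_i=\xi_i\quad(i\le n-h),\qquad z_i=\xi_i+\gamma'\bar w_i\quad(i>n-h).\tag{4.1}
$$

For given true parameters, past errors are functions of past observations. Hence (4.1) is a feedback rule, and it satisfies (C1).

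The $V_1$ term biases the fitted coefficient of $z$ by order $\sqrt{q/n}$. The $V_0$ term passes this bias to the other coefficients, in the direction that best fits the noise in $I$. Moving $I$ into the second segment then gains about $q\sqrt{m/n}$ in log likelihood and loses about $m\kappa^2$. These balance at $m\asymp q^2/(n\kappa^4)$.

## 5 Appendix

For uniform statements we fix an arbitrary sequence of laws in $\mathcal P_n$. The letters $c,C$ denote positive absolute constants. The letter $H\ge1$ denotes an $O_P(1)$ variable that does not depend on the candidate $(\tau,b)$. All three may change from line to line.

We write $X_I,e_I$ for the rows indexed by $I$, and $\ell(\tau,b)$ for the log likelihood ratio against the truth. Put

$$u_j=b_j-\beta_j^*,\qquad U^2=\|u_1\|^2+\|u_2\|^2,\qquad D_S=q+|S\setminus S^*|\log p .$$

For $|S|\le q$, (C3) gives $D_S=o(n)$. We use the standard bound $\|W'W-N\,{\rm Id}\|=O_P(\sqrt{Nl})$ for an $N\times l$ standard Gaussian matrix with $l\le N$.

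### Two preliminary lemmas

**Lemma 1.** *With probability tending to one, for all intervals $I$, all $|S|\le q$ and all unit vectors $u$ supported on $S\cup S^*$,*
$$
c|I|-CD_S\le\|X_Iu\|^2\le C(|I|+D_S),\qquad |e_I'X_Iu|\le C\big(\sqrt{|I|D_S}+D_S\big),
$$
*and $\|e_I\|^2\le C(|I|+q)$.*

*Proof.* Given the past, $x_i\sim N(0,\Sigma_i)$, and by (C1) the eigenvalues of $\Sigma_i$ lie in $[c,C]$. For fixed $u$, the variables $(x_i'u)^2-u'\Sigma_iu$, $e_ix_i'u$ and $e_i^2-1$ are martingale differences with bounded conditional sub-exponential norms. By Bernstein's inequality, each sum over $I$ exceeds $C(\sqrt{|I|x}+x)$ in absolute value with probability at most $2e^{-x}$.

Take $x=10D_S$. There are at most $n^2\le e^{2q}$ intervals, and at most $p^k$ sets $S\cup S^*$ with $|S\setminus S^*|=k$. Each unit sphere has a $1/4$-net of size at most $9^{2q}$. A union bound and the usual passage from the net to the sphere finish the proof. ∎

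For a constant $K$, let $\mathcal G_K$ be the set of $b=(b_1,b_2)$ with $nU^2\le Kq$ whose joint support has at most $q/\log p$ coordinates outside $S^*$.

**Lemma 2.** *For $\tau\in T$, let $I=(\tau\wedge\tau^*,\tau\vee\tau^*]$, $m=|I|$ and $t=m\kappa^2$. With probability tending to one, for all $\tau\in T$ and $b\in\mathcal G_K$,*
$$
\ell(\tau,b)-\ell(\tau^*,b)=\pm e_I'X_I(u_2-u_1)+\Lambda,\qquad -H(1+t)\le\Lambda\le H-ct,\tag{5.1}
$$
*with the plus sign when $\tau<\tau^*$. For every $u$ with at most $q/\log p$ nonzero coordinates outside $S^*$,*
$$|e_I'X_Iu|\le H\sqrt{mq}\,\|u\|.\tag{5.2}$$
*In particular, the first term on the right of (5.1) is at most $HA\sqrt t$ in absolute value. The same bounds hold for $\ell(\tau,b)-\ell(\tau_0,b)$, with $I=(\tau,\tau_0]$, when $\tau\le\tau_0\le\tau^*$ and $\tau_0$ is nonrandom.*

*Proof.* The variables $x_i'\delta/(\delta'\Sigma_i\delta)^{1/2}$ are i.i.d. standard normal, as are the $e_i$. Apply the strong law to each sequence, moving away from $\tau^*$ in either direction. As $\kappa\le1$, this gives, for all $m$,
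$$\|e_I\|^2\le Hm,\qquad ct-H\le\|X_I\delta\|^2\le Ht .$$

For $t\le2^r$, the sum $e_I'X_I\delta$ is an increment of a forward martingale running over the indices within $2^r\kappa^{-2}$ of $\tau^*$. Doob's inequality gives $E\max_{t\le2^r}(e_I'X_I\delta)^2\le C2^r$. Summing over $r\ge0$ with weights $2^{-3r/2}$ yields
$$|e_I'X_I\delta|\le H(1+t^{3/4}).\tag{5.3}$$

On $\mathcal G_K$, Lemma 1 and (C3) give $\|X_Iu_j\|^2\le CK(m+q)q/n=o(1)(1+t)$. For $\tau<\tau^*$,
$$\Lambda=e_I'X_I\delta-\tfrac12\|X_I(\delta+u_2)\|^2+\tfrac12\|X_Iu_1\|^2 .$$
For $\tau>\tau^*$, exchange $u_1,u_2$ and replace $\delta$ by $-\delta$. The preceding bounds give (5.1).

For $m\ge q$, (5.2) follows from Lemma 1. For $m<q$, use $|e_I'X_Iu|\le\|e_I\|\,\|X_Iu\|$. The argument anchored at $\tau_0$ is identical. ∎

### Proof of Theorem 1

We work on the event of Lemma 1.

**Step 1: the coefficients.** The points $\tau,\tau^*$ cut the sample into three intervals. Each contributes $e_I'X_Iu-\frac12\|X_Iu\|^2$ to $\ell$, where $u$ is the coefficient error there. The outer intervals have length at least $n/4$ and together contribute at most $CD_S-cnU^2$.

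The middle interval contributes at most $CD_S$. This follows from the first two bounds of Lemma 1 if its length exceeds a large multiple of $D_S$. Otherwise we bound its contribution by $\|e_I\|^2/2$. Thus
$$\ell(\tau,b)\le CD_S-cnU^2 .$$

For the normalizing constant, take $\tau=\tau^*$, $S=S^*$ and all coordinates of $u_1,u_2$ in $[-n^{-1/2},n^{-1/2}]$. There $\ell\ge-Cq$ and the slab density is at least $e^{-Cq}$. So the normalizing constant is at least $|T|^{-1}\pi(S^*)n^{-|S^*|}e^{-Cq}$.

Let $k_+=|S\setminus S^*|$ and $k_-=|S^*\setminus S|$. Each omitted coordinate adds at least $1/4$ to $U^2$. Integrating over the $2|S|$ free coefficients gives
$$
\Pi_0(\tau,S,\ nU^2\ge x)\le n^{k_--k_+}\exp\{Cq+Ck_+\log p-\lambda(k_+-k_-)-cnk_--cx\}.
$$
There are at most $n\le e^q$ values of $\tau$ and $p^{k_+}q^{k_-}$ such sets. Summing and using (C4), we get for large $n$ and all $k,x\ge0$,
$$
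\Pi_0(|S\setminus S^*|\ge k,\ nU^2\ge x)\le e^{Cq-\lambda k/2-cx}.\tag{5.4}
$$
The same proof applies to $\Pi_0(\cdot\mid\tau=\tau^*)$. For a large absolute $K$, both distributions therefore give $\mathcal G_K$ probability tending to one.

**Step 2: the location.** Let $b\in\mathcal G_K$. Lemma 2 gives
$$\ell(\tau,b)-\ell(\tau^*,b)\le H(1+A^2)-ct$$
for all $\tau\in T$. For $t\le1$ it also gives the lower bound $-H(1+A^2)$. At least $\kappa^{-2}$ points of $T$ have $t\le1$. Summing a geometric series,
$$
\Pi_0(|\tau-\tau^*|>M_nr_n\mid b)\le C\exp\{(2H-cM_n)(1+A^2)\}.
$$
This tends to zero in probability, uniformly on $\mathcal G_K$. ∎

We record a consequence. Since $1+A^2=o(q)$, Step 2 shows that $\sum_{\tau\in T}e^{\ell(\tau,b)-\ell(\tau^*,b)}=\kappa^{-2}e^{o_P(q)}$ uniformly on $\mathcal G_K$. Hence any set $\mathcal B$ of coefficients, possibly data dependent, satisfies
$$
\Pi_0(\mathcal B)\le e^{o_P(q)}\,\Pi_0(\mathcal B\mid\tau=\tau^*)+o_P(1).\tag{5.5}
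$$

### Proof of Theorem 2

We first show that feedback can hide a coefficient of size $\sqrt{l/h}$ from the Gram matrix of $2h$ observations, using $l$ nuisance covariates.

Let $W\in\mathbb R^{2h\times l}$, $\xi,e\in\mathbb R^{2h}$ and $f\in\mathbb R^l$ be independent and standard Gaussian. Subscripts $1,2$ denote the first and last $h$ rows. Put
$$
Q=W_1(W_1'W_1)^{-1/2},\qquad g=Q'e_1,\qquad a=\frac{2f}{3\sqrt h},\qquad \Delta=\frac13\sqrt{\frac lh}.
$$
For $\theta\in\{0,\Delta\}$ define
$$
v=\begin{cases}(f-g)/\sqrt l,&\theta=0,\\ (g-f)/\sqrt l,&\theta=\Delta.\end{cases}
$$
If $\|v\|^2\in[3/2,3]$, let $s=(\|v\|^2-1)^{1/2}$. Otherwise reset $(v,s)=(0,1)$. Finally let
$$
\zeta_1=\xi_1,\qquad \zeta_2=W_2v+s\xi_2,\qquad Y=Wa+\theta\zeta+e.\tag{5.6}
$$

**Lemma 3.** *If $l\to\infty$ and $l^2=o(h)$, the total variation distance between the laws of the Gram matrix of $(W,\zeta,Y)$ for $\theta=0$ and for $\theta=\Delta$ tends to zero.*

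*Proof.* Generate the case $\theta=0$ from $(W,\xi,e,f)$. Generate the case $\theta=\Delta$ from the same $W,\xi,e_2$ and from
$$\tilde f=g,\qquad \tilde e_1=e_1+Q(f-g).$$
Given $W$, this map exchanges $f$ with $Q'e_1$. It is orthogonal, so it preserves the joint law. Both cases then have the same $v$ and $s$, and hence the same design $X=(W,\zeta)$. Since $\|f-g\|^2/l\to2$ in probability, we may ignore the reset.

The nuisance coefficients differ by $\tilde a-a=-2\Delta v$. The responses therefore differ by
$$
\psi:=\tilde Y-Y=\Delta\left\{\zeta-2Wv+3\sqrt h\binom{Qv}{0}\right\}.
$$
Up to errors of norm $O_P(\sqrt{hl})$,
$$
W'\zeta=hv,\quad W'Wv=2hv,\quad \sqrt h\,W_1'Qv=hv,\quad \|\zeta\|^2=h(1+s^2+\|v\|^2),\quad \sqrt h\,\xi_1'Qv=0 .
$$
The leading terms of $W'\psi/\Delta$ are $hv-4hv+3hv=0$. Those of $\zeta'\psi/\Delta$ are $h(1+s^2-\|v\|^2)=0$. Also $\zeta'e$, $\|W'e\|$ and $\sqrt h\|g\|$ are $O_P(\sqrt{hl})$. Consequently,
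$$
\|X'\psi\|+\|\psi\|^2+|\psi'e|=O_P(l)=o_P(\sqrt h).\tag{5.7}
$$

Condition on $\mathcal H=\sigma(W,\xi,e_1,f)$, which determines $X$, $a$ and $\psi$. The two Gram matrices are obtained by applying one $\mathcal H$-measurable map to
$$(X'e,\ \|e\|^2)\qquad\text{and}\qquad (X'(e+\psi),\ \|e+\psi\|^2).$$
Let $N=X_2'e_2$, and let $R$ be the squared distance from $e_2$ to the column space of $X_2$. Given $\mathcal H$, these are independent, with $N\sim N(0,X_2'X_2)$ and $R\sim\chi^2_{h-l-1}$. The two pairs equal
$$
(X_1'e_1+N,\ \|e_1\|^2+R+\rho),\qquad (X_1'e_1+N+X'\psi,\ \|e_1\|^2+R+\tilde\rho),
$$
where $\rho=\|e_2\|^2-R$ and $\tilde\rho=\rho+2\psi'e+\|\psi\|^2$.

Because $\psi_2$ lies in the column space of $X_2$, both $\rho$ and $\tilde\rho$ are functions of $(\mathcal H,N)$. Both are $O_P(l)$. The density of $R$ is unimodal and bounded by $C/\sqrt h$, so a shift by $x$ changes its law by at most $C|x|/\sqrt h$ in total variation. We may thus delete $\rho$ and $\tilde\rho$ at cost $o(1)$.

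Finally, the least eigenvalue of $X_2'X_2$ exceeds $ch$ with probability tending to one. By (5.7), deleting the shift $X'\psi$ from $N$ also costs $o(1)$. ∎

**Reduction to two mixtures.** Let $h=\lfloor n/4\rfloor$ and $n_0=n-2h$. For an integer $1\le m=o(n)$, consider an early change at $\tau_E=n_0-2m$ and a late change at $\tau_L=n_0-m$. Let $N_E,N_L$ be the disjoint sets of integers at distance less than $m/2$ from these points. Every score $f_\tau$ with $\tau\le n_0$ is a function of
$$\mathcal S=\big((x_i,y_i)_{i\le n_0},\ G_{(n_0,n]}\big).$$

Put $\varphi=\sum_{N_E}f_\tau\big/\sum_{N_E\cup N_L}f_\tau$, with $0/0=1/2$. By (2.3), the posterior probabilities of a single change in $N_E$ and in $N_L$ are at most $\varphi$ and $1-\varphi$. For the smallest maximizer of a score, use instead $\varphi=\mathbf 1\{\max_{N_E}f_\tau\ge\max_{N_L}f_\tau\}$.

Now let $E$ and $L$ be mixtures of laws with changes at $\tau_E$ and $\tau_L$. Under at least one of them, the expected probability of failing to place a single change within distance $m/2$ is at least
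$$\tfrac12\{1-{\rm TV}(\mathcal S\mid E,\ \mathcal S\mid L)\}.\tag{5.8}$$

Let $\epsilon\in(0,1)$ be a small absolute constant, chosen below.

**Case (i): $\epsilon\mu<1$.** Take $m=\lfloor\kappa^{-2}\rfloor$, $z_i=\xi_i$, and fixed coefficients satisfying (C2) with $\|\delta\|=\kappa$. The Kullback–Leibler divergence between the two laws is $m\kappa^2/2\le1/2$. By Pinsker's inequality, (5.8) is at least $1/4$. Also $m\ge\epsilon\underline r_n/4$.

**Case (ii): $\epsilon\mu\ge1$.** Put
$$
m=\lfloor\epsilon\mu/\kappa^2\rfloor,\qquad k=\lfloor q/3\rfloor,\qquad l=\lfloor\mu n\kappa^2/(3q)\rfloor,\qquad \nu=2\kappa^2/k .
$$
Again $\epsilon\underline r_n/4\le m=o(n)$. Since $\mu n\kappa^2/q=\min\{q,n\kappa^2/\sqrt q\}$, we have $l\to\infty$ and $l\le q/3$, so Lemma 3 applies. Using $\mu^2\le q$,
$$\Delta^2\asymp\mu\kappa^2/q,\qquad m\Delta^2\le C\epsilon,\qquad \nu^2mk\le C\epsilon\Delta^2.\tag{5.9}$$

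*The coefficients.* Let $w^{(1)}$ and $w^{(2)}$ be disjoint groups of $k$ and $l$ coordinates of $w$. Let $\beta_1^*$ equal one on $(w^{(1)},w^{(2)},z)$ and zero elsewhere. On these coordinates take
$$\delta=(\alpha,a,\theta),\qquad \alpha\sim N(0,\nu\,{\rm Id}),$$
where $a$ is independent of $\alpha$ and distributed as in Lemma 3. Set $\theta=\Delta$ under $E$ and $\theta=0$ under $L$.

Then $\|\delta\|^2=2\kappa^2(1+o_P(1))$ and $\|\delta\|_\infty=o_P(1)$, so (C2) holds with probability tending to one. From now on we subtract $x_i'\beta_1^*$ from $y_i$. This is a fixed invertible transformation of $\mathcal S$.

*The feedback rule.* Let $I=(\tau_E,\tau_L]$, and let $V$ be the $m\times k$ matrix with rows $w_i^{(1)\prime}$, $i\in I$. Put
$$d=\nu V'y_I,\qquad \bar d=d\,\mathbf 1\{\|d\|\le\Delta\}.$$
For $i\le n_0$ take $z_i=\xi_i$. For $i>n_0$ take
$$z_i=\zeta_i-\bar d'w_i^{(1)}/\Delta,$$
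where $\zeta$ is built as in (5.6) from $a$, $\theta$ and the last $2h$ rows of $(w^{(2)},\xi,e)$. For each value of the coefficients this is a feedback rule. It satisfies (C1), because $\|\gamma_i\|^2\le1+3$ and $1/2\le s_i^2\le2$.

*Step 1.* Modify both mixtures by deleting the terms $a'w_i^{(2)}+\theta z_i$ from the responses with $\tau^*<i\le n_0$. Keep the conditional law of the later data, given the coefficients and the earlier data, unchanged. The Kullback–Leibler cost for the joint law of coefficients and data is at most
$$m(E\|a\|^2+\Delta^2)=5m\Delta^2\le C\epsilon .$$
In the modified mixtures, $a$ is independent of $\alpha$ and the first $n_0$ observations. Denote those observations by $\mathcal D$.

*Step 2.* We compare $(\mathcal D,\alpha+d)$ under $L$ with $(\mathcal D,\alpha)$ under $E$. Condition on the covariates in $\mathcal D$ and put $B=\sqrt\nu V$. The vectors $((\alpha+d)/\sqrt\nu,\,y_I)$ under $L$ and $(\alpha/\sqrt\nu,\,y_I)$ under $E$ are the images of a standard normal vector under
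$$
M_L=\begin{pmatrix}{\rm Id}&B'\\0&{\rm Id}\end{pmatrix},\qquad M_E=\begin{pmatrix}{\rm Id}&0\\B&{\rm Id}\end{pmatrix}.
$$
Both determinants equal one. So the divergence of the first law from the second is
$$\tfrac12\big(\|M_E^{-1}M_L\|_F^2-k-m\big)=\tfrac12\|BB'\|_F^2 .$$
Its expectation is
$$\tfrac12\nu^2mk(m+k+1)\le C\big(\epsilon^2\mu^2/q+\epsilon\mu\kappa^2\big)\le C\epsilon,$$
since $\mu\kappa^2\le q^2/n$.

The responses up to $\tau_E$ contribute nothing. By the chain rule, those in $(\tau_L,n_0]$ contribute $\frac m2E_L\|d\|^2$. By (5.9), $E_L\|d\|^2=\nu^2mk\le C\epsilon\Delta^2$. Hence this contribution is at most $C\epsilon$, and also $P_L(d\ne\bar d)\le C\epsilon$.

Define $\alpha^\circ=\alpha$ under $L$ and $\alpha^\circ=\alpha-\bar d$ under $E$. Since $\bar d$ is a function of $\mathcal D$, Pinsker's inequality shows that the two laws of $(\mathcal D,\alpha^\circ)$ are within $C\sqrt\epsilon$ in total variation.

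*Step 3.* Under both mixtures, for $i>n_0$,
$$y_i=\alpha^{\circ\prime}w_i^{(1)}+Y_i,\qquad Y_i=a'w_i^{(2)}+\theta\zeta_i+e_i .$$
The array $(w^{(2)}_i,\zeta_i,Y_i)_{i>n_0}$ has the law (5.6) and is independent of $(\mathcal D,\alpha^\circ)$. The remaining columns of $w$ in this block are standard Gaussian and independent of all these variables.

Adjoin those columns to the array. By rotation invariance, the conditional law of the enlarged Gram matrix depends on the array only through its own Gram matrix. Lemma 3 therefore holds for the enlarged Gram matrix as well. The matrix $G_{(n_0,n]}$ is obtained from it by a linear change of columns determined by $(\bar d,\alpha^\circ)$, in the same way under $E$ and $L$.

The three steps bound the total variation distance in (5.8) by $C\sqrt\epsilon+o(1)$. Choose $\epsilon$ so that this is eventually at most $1/3$. Then (5.8) is at least $1/3$. Discarding the $o(1)$ mass of coefficients that violate (C2) leaves at least $1/4$. The theorem follows with $c_1=\epsilon/8$. ∎

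### Proof of Theorem 4

On each block, the error $u$ of the constrained least squares estimator satisfies $\|X_Ju\|^2\le2e_J'X_Ju$. By Lemma 1, $\|u\|\le C\sqrt{q\log p/n}\to0$. So, with probability tending to one, $\bar w_i$ consists exactly of the coordinates of $w_i$ active on that block. It suffices to analyze the procedure with these nonrandom coordinates.

Fix a block. Let $W$ have rows $\bar w_i'$, write $(\alpha,\theta)$ for the true coefficients of $(\bar w,z)$, and put $R=W'\tilde z$. Since $q\ge\log n$, a chi-squared tail bound gives $\max_i\|\bar w_i\|^2\le8q$ with probability at least $1-ne^{-2q}\to1$. Expanding $\|R\|^2$ and using the recursion,
$$
\tilde z'z=\|\tilde z\|^2+\frac1{16q}\Big(\|R\|^2-\sum_i\tilde z_i^2\|\bar w_i\|^2\Big)\ge\frac{\|\tilde z\|^2}2+\frac{\|R\|^2}{16q}.
$$

Given the past, $\tilde z_i$ is centered normal with variance at least $1/4$. Thus $\|\tilde z\|^2\ge cn$ with probability tending to one. On this event, the arithmetic–geometric mean inequality gives $\|R\|/\tilde z'z\le C\sqrt{q/n}$.

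For every real $x$, $E\exp(x\tilde z'e-x^2\|\tilde z\|^2/2)=1$. Hence, for $x>0$,
$$P\big(|\tilde z'e|\ge x\|\tilde z\|^2,\ \|\tilde z\|^2\ge cn\big)\le2e^{-cnx^2/2},$$
and so $\tilde z'e/\tilde z'z=O_P(n^{-1/2})$.

Put $\eta=(W'W)^{-1}W'e$ and $\hat\gamma=(W'W)^{-1}W'z$. Lemma 1 gives $\|\eta\|\le C\sqrt{q/n}$ and $\|\hat\gamma\|\le C$. The instrumental variable equations read
$$
\hat\alpha-\alpha=\eta-(\hat\theta-\theta)\hat\gamma,\qquad (\hat\theta-\theta)(\tilde z'z-R'\hat\gamma)=\tilde z'e-R'\eta .
$$
Therefore $\hat\theta-\theta=O_P(n^{-1/2}+q/n)=O_P(n^{-1/2})$.

We have shown that $\hat\beta_j-\beta_j^*=\eta_j+\rho_j$ with $\|\rho_j\|=O_P(n^{-1/2})$. Here $\eta_j$ has no $z$ coordinate and depends only on $(w_i,e_i)_{i\in J_j}$. In particular, $\hat\beta\in\mathcal G_K$ with probability tending to one, for $K$ large.

Now apply Lemma 2. By (5.2), $|e_I'X_I\rho_j|\le H\sqrt{mq/n}\le H\sqrt t$. The windows $I$ are disjoint from $J_1\cup J_2$. Given $\eta_j$, the quantity $e_I'X_I\eta_j$ is therefore a sum of independent centered terms of variance $\|\eta_j\|^2=o_P(\kappa^2)$. The argument for (5.3) bounds it by $H(1+t^{3/4})$.

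Thus $\ell(\tau,\hat\beta)-\ell(\tau^*,\hat\beta)\le H-ct$ for all $\tau\in T$. The left side is nonnegative at $\hat\tau$, so $\kappa^2|\hat\tau-\tau^*|\le H/c$. ∎

### Proof of Theorem 5

For the first assertion of (ii), note that omitting an active covariate forces $nU^2\ge n/4$. Then (5.4) gives $\Pi_0(S\ne S^*)\le e^{Cq-\lambda/2}+e^{Cq-cn}$. This tends to zero if $q\le c_0\lambda$ with $c_0$ small.

For the other assertions we use the design (4.1). Let $\beta_1^*$ equal one on $S^*$, and let $\delta$ be $\kappa$ times the first coordinate vector. In part (i), $S^*$ consists of $\bar w$ and $z$. In part (ii), it consists of $\bar w$ alone.

Let $W,z,e$ refer to the second segment, where $W$ has rows $\bar w_i'$, and put $\eta=(W'W)^{-1}W'e$. The directions of $V_0$ and $V_1$ are independent and uniform, so $\|\gamma\|^2\to2$ in probability. Up to errors $O_P(\sqrt{hq})$,
$$W'W=2h\,{\rm Id},\qquad W'z=h\gamma,\qquad \|z\|^2=h(2+\|\gamma\|^2).$$
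Also $z'e=O_P(\sqrt h)$, $\gamma'W'e=-\|V_1\|+O_P(\sqrt h)$, and $\|V_1\|^2=hq(1+o_P(1))$. Hence
$$
z'(e-W\eta)=\big(\tfrac12+o_P(1)\big)\sqrt{hq}.\tag{5.10}
$$
Given $(\tau^*,S^*)$, the posterior of each $b_j$ is normal, with covariance of norm at most $C/n$. Its mean is the ridge estimator, which differs from least squares by $O_P(\sqrt q/n)$.

**Part (ii).** The marginal likelihood of a segment with design $X$ is proportional to
$$\det({\rm Id}+X'X)^{-1/2}\exp\Big\{-\tfrac12\min_b\big(\|y-Xb\|^2+\|b\|^2\big)\Big\}.$$
Adding the column $z$ multiplies each determinant by $O_P(n)$ and cannot increase either minimum. On the second segment, optimizing only the new coefficient lowers the minimum by $(z'\hat e)^2/(1+\|z\|^2)$, where $\hat e$ is the ridge residual. By (5.10) this is $q/16+o_P(q)$.

If $q\ge40\lambda$, then $\log n=o(q)$. Comparing $S^*$ with $S^*\cup\{z\}$ gives
$$\Pi_0(S=S^*\mid\tau=\tau^*)\le e^{\lambda-q/32+o_P(q)}\le e^{-q/160+o_P(q)}.$$
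Since $S$ is almost surely the support of $b$, (5.5) proves the claim.

**Part (i).** Take $m=\lceil\max(\sqrt{\epsilon_n},A^{-1})A^2/\kappa^2\rceil$ and $t=m\kappa^2$. Then
$$t\to\infty,\qquad t=o(A^2),\qquad \epsilon_nA^2=o(t),\qquad m=o(n).$$
Here $|S^*|=q$. The cap on model size and (5.4) give $\Pi_0(S=S^*)\to1$, so we restrict all matrices to $S^*$.

The residual of $z$ after projection on $W$ has squared norm $3h(1+o_P(1))$. By (5.10), the least squares error on the second segment has coordinates
$$
\hat u_z=\big(\tfrac13+o_P(1)\big)\sqrt{q/n},\qquad \hat u_w=\eta-\hat u_z\big(\gamma/2+o_P(1)\big).
$$
We have $\|V_0\|^2=mq(1+o_P(1))$ and $\sum_Ie_iz_i=O_P(\sqrt m)$. Independence gives $V_0'\eta=O_P(\sqrt{mq/n})$. Therefore
$$e_I'X_I\hat u_2=\big(\tfrac16+o_P(1)\big)\,q\sqrt{m/n}=\big(\tfrac16+o_P(1)\big)A\sqrt t .$$

The first segment has an independent standard Gaussian design, so $\hat u_1=(\tau^*)^{-1}\sum_{i\le\tau^*}e_ix_i+o_P(\sqrt{q/n})$. Separating the terms with $i\in I$ gives
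$$e_I'X_I\hat u_1=O_P\big(mq/n+\sqrt{mq/n}\big)+o_P(A\sqrt t)=o_P(A\sqrt t).$$

Given $(\tau^*,S^*)$, the posterior of $e_I'X_I(u_2-u_1)$ is thus normal with mean $(1/6+o_P(1))A\sqrt t$. With probability tending to one, its variance is at most $Cmq/n=CA^2t/q$. It then falls below $A\sqrt t/8$ with posterior probability at most $e^{-cq}$. By (5.5), $\Pi_0$ concentrates on those $b\in\mathcal G_K$ for which
$$e_I'X_I(u_2-u_1)\ge A\sqrt t/8 .$$

For such $b$, apply Lemma 2 at $\tau^*$ and then at $\tau_0=\tau^*-m$. With probability tending to one, every $\tau\in[\tau_0-\kappa^{-2},\tau_0]$ satisfies
$$\ell(\tau,b)-\ell(\tau^*,b)\ge A\sqrt t/8-H(1+t+A)\ge A\sqrt t/10 .$$
There are at least $\kappa^{-2}$ such points.

If instead $|\tau-\tau^*|\le\epsilon_nr_n$, then $\kappa^2|\tau-\tau^*|=o(t)$, and Lemma 2 bounds the same difference above by $o_P(A\sqrt t)$. There are at most $t\kappa^{-2}$ such points. Hence, with probability tending to one and uniformly over these $b$,
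$$\Pi_0(|\tau-\tau^*|\le\epsilon_nr_n\mid b)\le t\,e^{-A\sqrt t/20}\to0 .\qquad∎$$
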